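# Polynomial-Time Agnostic Learning of Symmetric and Threshold Functions of Fixed-Length Rules, with Queries, under Product and Known Hidden Markov Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Boosting algorithm that competes with the best symmetric function, and with the best linear separator, over any $M$ rules reading at most $l$ of $n$ attributes each. It uses nonadaptive membership queries and works under every product distribution and every given hidden Markov model. With no assumption on the labels, it outputs a circuit of error at most $\mathrm{opt}+\epsilon$. For each fixed $l$, its time is polynomial in $n$, $M$, $1/\epsilon$ and the sizes of the alphabet and of the model. In particular, polynomial threshold functions of any fixed degree are agnostically learnable with queries in time $\mathrm{poly}(n/\epsilon)$ under the uniform and standard Gaussian distributions. In the absence of noise, the algorithm also learns majority votes of these symmetric functions and separators in polynomial time.

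## 1 Introduction and Motivations

A Boosting algorithm [Sch90, FS97] has two decisions to make: which voters to use, and how to combine them. In the agnostic model [KSS94], where nothing is assumed about the labels, the second decision is already hard for linear separators [HS92]. Nock and Lefaucheur [NL02] therefore proposed to combine the voters with a *symmetric function*. Their algorithm, SFboost, sorts the examples into buckets by number of positive votes and gives each bucket its majority class. This is optimal among symmetric functions of the voters at hand. In their experiments, the voters are rules with at most $l$ literals, for a small $l$.

That guarantee leaves the first decision open, since other rules might have done far better. A fully robust learner should compete with *every* classifier that SFboost or AdaBoost could build from such rules. These two classes are known elsewhere as $\mathrm{SYM}^+$ circuits of degree $l$ [BT94] and polynomial threshold functions (PTFs) of degree $l$.

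Under lattice assumptions, two concessions are necessary even for $l=1$. Random examples do not suffice, even with Gaussian attributes [DKR23, Tie23]. Membership queries do not suffice if the distribution is arbitrary [Fel09, Tie23]. We therefore allow queries and restrict the distribution.

In this setting, polynomial-time agnostic learners are known for parities [GL89] and decision trees [GKK08] under the uniform distribution. A long line of work, including [TW14, BC25], recently gave one for quadratic polynomials over $\mathbb F_2$ [ADGG26]. For our two classes, the published bounds that we know are much larger. Polynomial regression takes time $n^{\mathrm{poly}(1/\epsilon)}$ for PTFs of fixed degree [KKMS08, DRST09]. Queries reduce this to $\mathrm{poly}(n)2^{\mathrm{poly}(1/\epsilon)}$ for Gaussian halfspaces, by a method that needs the classifier to depend on few directions [DKK+24]. Closest to our subject, Karchmer [Kar24] agnostically learns $\mathrm{SYM}^+$ circuits and PTFs of degree $l$, and circuits with few such gates, in time roughly $2^{n-n/(l+1)}$. Without noise, functions of $k$ halfspaces are learnable in time $(nk/\epsilon)^{O(k)}$ [GKM12], and DNF formulas in polynomial time [Jac97].

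This paper reaches polynomial time for every fixed $l$. The attributes may follow an unknown product distribution, or a known distribution with bounded dependence between each prefix and the remaining suffix. We prove two things.

First, we give a weak learner for *products* of arbitrarily many bounded factors, each reading at most $l$ attributes. If the labels have correlation $\gamma$ with such a product, it finds a circuit with expected correlation nearly $\gamma^2/2$ (Theorem 1).

Second, we boost it. For independent attributes with $q$ values each, error $\mathrm{opt}+\epsilon$ against all symmetric functions and linear separators over $M$ rules is reached in time
$$(nqM/\epsilon)^{O(2^l)}$$
(Theorems 2 and 3). Without noise, we also learn majority votes of such classifiers. These include intersections of polynomially many PTFs, and the depth-three threshold circuits of [HG91] when their bottom fan-in is constant. The learner is improper: its output is a symmetric function, as in SFboost, but its voters are circuits rather than rules.

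Several ingredients are borrowed. The left-to-right scan goes back to [GL89], and resembles the improper learning of matrix product states in [BBK+25]. Comparing two suffixes in order to shorten every factor is the Cauchy–Schwarz step of [BNS92], used for learning in [Kar24]. Our inner updates are those of regularity lemmas and agnostic Boosting [TTV09, KK09, Fel10]. The outer loop is the Frank–Wolfe method [FW56], and boosting a query learner is the plan of [Jac97]. The new ingredient is the invariant behind Theorem 1. It loses only an additive term per attribute, and a shared circuit of polynomial size can maintain it.

Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 discusses extensions and limits. Our results are theoretical, and the exponents are too large for practical use.

## 2 From SFboost to SweepBoost

An example is a pair $(x,y)$ with $x\in\Sigma^n$, $|\Sigma|=q\ge2$ and $y\in\{-1,+1\}$. The instance $x$ has distribution $D$. Every point of $\Sigma^n$ has a fixed but arbitrary law for its label. The learner may draw examples, and may query any point to receive an independent label. We write $\mathrm{err}(H)=\Pr[H(x)\neq y]$ and set $\mathrm{sign}(0)=+1$. A *rule of length $l$* is any $\{0,1\}$-valued function of at most $l$ attributes.

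We also write $D$ for its marginals. We say that $D$ has *dependence at most $K$* if, for every $i$, every prefix $x\in\Sigma^i$ and every suffix $z\in\Sigma^{n-i}$,
$$\lambda_i(x,z):=\frac{D(x,z)}{D(x)D(z)}\le K. \tag{1}$$
We put $\lambda_i=1$ when the denominator vanishes. Thus $\lambda_0=\lambda_n=1$ and $\mathbf E_z\lambda_i(x,z)=1$, where $z$ follows its marginal. By summation, every prefix marginal of $D$ also has dependence at most $K$.

Throughout Sections 2 and 3 we assume one of the following:

- $D$ is an unknown product distribution. Then $K=1$, $\lambda_i=1$, and fresh examples provide samples of the marginals.
- $D$ has dependence at most a known $K$, and we have a procedure computing the probability of any assignment to consecutive attributes. It lets us compute the ratios (1) and sample the marginals. A call counts as one step, and the hypothesis may also make calls.

Let $\mathbb D$ be the closed complex unit disc, and let $\mathrm{clip}$ be the nearest-point projection onto it. For functions of the first $i$ attributes, $\langle f,g\rangle=\mathbf E_D[f\bar g]$ and $\|f\|^2=\langle f,f\rangle$. A function of a prefix is also regarded as a function of any longer prefix.

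Let $\mathcal P_l$ be the set of finite products of $\mathbb D$-valued functions that each read at most $l$ attributes. So $\mathcal P_0$ consists of the constants in $\mathbb D$. The set $\mathcal P_l$ is closed under multiplication, conjugation and the fixing of attributes. The *$l$-weight* of a function $F$ is the infimum of $\sum_j|\alpha_j|$ over all finite expansions $F=\sum_j\alpha_jg_j$ with $\alpha_j\in\mathbb C$ and $g_j\in\mathcal P_l$. It is subadditive and submultiplicative, and it bounds $|F|$.

An *oracle* for $u:\Sigma^n\to\mathbb D$ answers a query $x$ with an independent draw from a fixed law on $\mathbb D$ of mean $u(x)$. We take $K$, $R$, $1/\delta$ and $1/\epsilon$ to be positive integers.

Our weak learner, Sweep, moves a cut from left to right. At cut $i$ it builds $T$ functions $a_{i,1},\dots,a_{i,T}$ of the first $i$ attributes. Each is fitted to the restriction of $u$ to one random suffix, using the learner for length $l-1$.

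> **Algorithm 1: $\mathrm{Sweep}_l(u,\delta)$**
>
> **Input:** an oracle for $u:\Sigma^n\to\mathbb D$.
>
> 1. If $l=0$ or $n=0$, query one point drawn from $D$ and return the constant function equal to the answer.
> 2. Set $\kappa=(\delta/(16nK^2))^2$, $T=\kappa^{-2}$, and $a_{0,t}=1/K$ for $t\le T$.
> 3. For $i=1,\dots,n$, and within each $i$ for $t=1,\dots,T$:
>    - draw a suffix $z_{i,t}\in\Sigma^{n-i}$ from its marginal, and an index $j_{i,t}$ uniformly from $\{1,\dots,T\}$;
>    - start from $v=0$, and for $s=1,\dots,t-1$ set $v\leftarrow\mathrm{Step}_{i,s}(v,z_{i,t})$;
>    - set $a_{i,t}=\lambda_i(\cdot,z_{i,t})\,v/K$.
>
> **Output:** $h=\frac KT\sum_t a_{n,t}$.
>
> **Procedure $\mathrm{Step}_{i,s}(v,z)$**
>
> 1. Set $c_1=a_{i,s}$ and $c_2=a_{i-1,j_{i,s}}$.
> 2. For $e=1,2$, let $f_e=\frac12\,(u(\cdot,z)-v)\,\bar c_e$, and for each $\sigma\in\Sigma$ set
> $$m_e(\cdot,\sigma)=\mathrm{Sweep}_{l-1}\big(\lambda_{i-1}(\cdot,\sigma z)\,f_e(\cdot,\sigma)/K,\ \kappa\big).$$
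> 3. Return $\mathrm{clip}\big(v+\kappa(c_1m_1+c_2m_2)\big)$.

The recursive calls run on the first $i-1$ attributes, under their marginal. Their oracle is obtained by substituting an answer of our own oracle for $u$. All the functions $v$ and $a_{i,t}$ are $\mathbb D$-valued, so this is a valid oracle. The output is also $\mathbb D$-valued, because $\lambda_n=1$.

The Boosting loop weights examples with $\varphi(s)=\min\{1,(1-s)_+/\epsilon\}$.

> **Algorithm 2: $\mathrm{SweepBoost}(l,R,\epsilon)$**
>
> 1. Set $L=R^2/\epsilon$, $N=(2L/\epsilon)^4$ and $S_0=0$.
> 2. For $t=1,\dots,N$:
>    - let $u_t(x)=\mathbf E[\,y\,\varphi(yS_{t-1}(x))\mid x\,]$, for which one membership query provides an oracle answer;
>    - set $h=\mathrm{Sweep}_l(u_t,\epsilon^2/R^2)$;
>    - draw $\theta$ uniformly from $[-1,1]$ and set $h_t=\mathrm{sign}(\mathrm{Re}\,h-\theta)$;
>    - set $S_t=\frac Lt(h_1+\dots+h_t)$.
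> 3. Draw $(N+1)/\epsilon^2$ fresh examples and sort them into buckets by number of positive votes. Give each bucket its majority class, breaking ties arbitrarily.
>
> **Output:** the resulting symmetric function $H$ of $h_1,\dots,h_N$.

## 3 Analysis of SweepBoost

**Sweep Runs in Polynomial Time.** The point to check is that the circuits do not blow up from one cut to the next. We count arithmetic operations here, and treat precision in Section 4.

**Lemma 1.** *The running time and output size of $\mathrm{Sweep}_l(u,\delta)$ are $(nqK/\delta)^{O(2^l)}$. Its queries are nonadaptive, and its output makes no queries.*

*Proof.* Let $\Lambda=(16nK^2)^2/\delta$. From one depth of the recursion to the next, the quantity $(16nK^2)^2/(\text{accuracy})$ is at most squared. So a call at depth $k$ has accuracy at least $\Lambda^{-2^k}$. It makes at most $2nqT^2\le2nq\Lambda^{2^{k+3}}$ calls of its own. The total number of calls is therefore at most
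$$C=(l+1)(2nq)^l\Lambda^{2^{l+3}}.$$

Within one call, store all functions in a single circuit. The function $a_{i,t}$ is assembled from $\lambda_i(\cdot,z_{i,t})$, from outputs of recursive calls selected by the value of $x_i$, and from earlier functions $a_{i,s}$ and $a_{i-1,j}$. These earlier functions are read *at the same input*, so their gates are shared and never copied. Oracle answers enter only as constants. Hence every circuit has $O(C)$ gates.

Each leaf of the recursion asks one query. Answering it takes one query to $u$ and $O(l)$ circuit evaluations. No query point depends on an answer. □

**Sweep Is a Weak Agnostic Learner.** Sweep does not try to identify the factors of the unknown product $g$. It maintains a weaker property: some combination of $a_{i,1},\dots,a_{i,T}$, with unknown coefficients in $\mathcal P_{l-1}$, can replace all the factors of $g$ to the left of the cut.

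**Theorem 1.** *Let $D$ be as in Section 2. For every $u:\Sigma^n\to\mathbb D$ and every $g\in\mathcal P_l$, the output $h$ of $\mathrm{Sweep}_l(u,\delta)$ satisfies*
$$2\,\mathbf E\,\mathrm{Re}\langle u,h\rangle\ \ge\ |\langle u,g\rangle|^2-\delta .$$

*Proof.* We use induction on $l$. If $l=0$ or $n=0$, then $g$ is constant and $\mathbf E\langle u,h\rangle=|\mathbf E_Du|^2\ge|\langle u,g\rangle|^2$.

Now let $l,n\ge1$. Assign to each factor of $g$ a nonempty set of at most $l$ attributes containing those it reads. Let $b_i$ be the product of the factors whose last attribute is $i$, and let $B_i=b_{i+1}\cdots b_n$. Thus $B_0=g$ and $B_n=1$. Fixing one attribute of a factor shortens it, so
$$b_i(\cdot,\sigma)\in\mathcal P_{l-1}\quad\text{and}\quad B_i(\cdot,z)\in\mathcal P_{l-1}\qquad\text{for all }\sigma,z. \tag{2}$$

For $x\in\Sigma^i$ and $a:\Sigma^i\to\mathbb C$, define
$$\Psi_i(x)=\mathbf E_z\big[\lambda_i(x,z)\,u(x,z)\,\overline{B_i(x,z)}\big],\qquad J_i(a)=2\,\mathrm{Re}\langle\Psi_i,a\rangle-\|a\|^2 .$$
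We have $|\Psi_i|\le1$ and $\langle\Psi_i,a\rangle=\langle u,aB_i\rangle$. Since $B_{i-1}=b_iB_i$ and $|b_i|\le1$,
$$J_i(a\,b_i)\ge J_{i-1}(a)\qquad\text{for every }a:\Sigma^{i-1}\to\mathbb C. \tag{3}$$
Also $J_i(a)=\|\Psi_i\|^2-\|\Psi_i-a\|^2$. Hence $J_i$ is concave, and for all $\Phi$ and $a$,
$$J_i(\Phi)-J_i(a)=2\,\mathrm{Re}\langle\Psi_i-\Phi,\Phi-a\rangle+\|\Phi-a\|^2 . \tag{4}$$

The following functions appear only in the analysis:
$$A_i=\frac KT\sum_{t=1}^Ta_{i,t}\,w_{i,t},\qquad w_{0,t}=\langle u,g\rangle,\qquad w_{i,t}=\overline{B_i(\cdot,z_{i,t})}\quad(i\ge1).$$
Every $w_{i,t}$ lies in $\mathcal P_{l-1}$. At the first cut, $J_0(A_0)=|\langle u,g\rangle|^2$. At the last cut, $A_n=h$ and $J_n(h)\le2\,\mathrm{Re}\langle u,h\rangle$. Since $16nK^2\sqrt\kappa=\delta$, it suffices by (3) to prove that, for each $i\ge1$,
$$\mathbf E\,J_i(A_i)\ \ge\ \mathbf E\,J_i(A_{i-1}b_i)-16K^2\sqrt\kappa . \tag{5}$$
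Fix $i$, and abbreviate $\Psi=\Psi_i$, $B_z=B_i(\cdot,z)$ and $A^+=A_{i-1}b_i$.

*(a) The effect of one Step.* For a suffix $z$ of positive probability, let $\langle f,f'\rangle_z=\langle\lambda_i(\cdot,z)f,f'\rangle$. This is the inner product under the conditional law of the prefix given $z$, and $\|\cdot\|_z$ denotes its norm. Put
$$\rho_z(f)=\sup\big\{|\langle f,w\rangle_z|\ :\ w(\cdot,\sigma)\in\mathcal P_{l-1}\text{ for all }\sigma\in\Sigma\big\}.$$
Write $f^\sigma=\lambda_{i-1}(\cdot,\sigma z)f(\cdot,\sigma)/K$. Conditioning on attribute $i$ gives
$$\langle f,w\rangle_z=K\sum_\sigma D(\sigma\mid z)\,\langle f^\sigma,w(\cdot,\sigma)\rangle .$$
The recursive calls of Step are made on the functions $f_e^\sigma$. Apply the induction hypothesis for each $\sigma$, then Jensen's inequality, and take the supremum over $w$. This yields
$$2\,\mathbf E\,\mathrm{Re}\langle f_e,m_e\rangle_z\ \ge\ \rho_z(f_e)^2/K-K\kappa .$$
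With $r=u(\cdot,z)-v$ and $f_e=r\bar c_e/2$, this reads
$$2\,\mathbf E\,\mathrm{Re}\langle r,c_em_e\rangle_z\ \ge\ \rho_z(r\bar c_e)^2/(2K)-2K\kappa .$$
Clipping cannot increase the distance to $u(x,z)\in\mathbb D$, and $|c_1m_1+c_2m_2|\le2$. Expanding the square, the new residual $r'$ therefore satisfies
$$\mathbf E\|r'\|_z^2\ \le\ \|r\|_z^2-\frac{\kappa}{2K}\big(\rho_z(r\bar c_1)^2+\rho_z(r\bar c_2)^2\big)+8K\kappa^2 . \tag{6}$$

*(b) An independent run.* For the analysis, draw one more suffix $z$ from its marginal. Apply $\mathrm{Step}_{i,1},\dots,\mathrm{Step}_{i,T}$ to it, starting from $0$, with fresh coins and fresh oracle answers. Let $v_t$ be the current function just before step $t$, and let $r_t=u(\cdot,z)-v_t$. Define
$$X_t=\rho_z(r_t\,\bar a_{i,t}),\qquad Y_t=\rho_z(r_t\,\bar a_{i-1,j_{i,t}}).$$
Sum (6) over the $T=\kappa^{-2}$ steps. Since $\|r_1\|_z\le1$,
$$\frac\kappa{2K}\sum_t\mathbf E[X_t^2+Y_t^2]\le1+8K\le9K .$$
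So the average over $t$ of $\mathbf E[X_t^2+Y_t^2]$ is at most $18K^2\kappa$. By Cauchy–Schwarz,
$$\frac1T\sum_t\mathbf E[X_t+Y_t]\le6K\sqrt\kappa . \tag{7}$$

*(c) Two orthogonality relations.* Let $\mathcal F_t$ be the history of the actual algorithm just before it draws $z_{i,t}$ and $j_{i,t}$. It determines $A^+$ and the functions $c_1,c_2$ of steps $1,\dots,t-1$. Given $\mathcal F_t$, the pair $(z,v_t)$ has the same law as the pair $(z_{i,t},v)$ from which the algorithm forms $a_{i,t}$. Moreover, these two pairs and $j_{i,t}$ are conditionally independent. We may thus define
$$\Phi_t=\mathbf E\big[\lambda_i(\cdot,z)\,v_t\,\bar B_z\mid\mathcal F_t\big]=\mathbf E\big[K\,a_{i,t}\,w_{i,t}\mid\mathcal F_t\big]. \tag{8}$$
The first expression shows that $|\Phi_t|\le1$ and that
$$\Psi-\Phi_t=\mathbf E\big[\lambda_i(\cdot,z)\,r_t\,\bar B_z\mid\mathcal F_t\big].$$
Writing $j=j_{i,t}$, we also have $A^+=\mathbf E[K\,a_{i-1,j}\,w_{i-1,j}\,b_i\mid\mathcal F_t]$. Conditional independence now gives
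$$\langle\Psi-\Phi_t,\Phi_t\rangle=K\,\mathbf E\big[\langle r_t\,\bar a_{i,t},\ B_z\,w_{i,t}\rangle_z\mid\mathcal F_t\big],$$
$$\langle\Psi-\Phi_t,A^+\rangle=K\,\mathbf E\big[\langle r_t\,\bar a_{i-1,j},\ B_z\,w_{i-1,j}\,b_i\rangle_z\mid\mathcal F_t\big].$$
By (2), both $B_zw_{i,t}$ and $B_zw_{i-1,j}b_i$ lie in $\mathcal P_{l-1}$ once attribute $i$ is fixed. So the two quantities are bounded in modulus by $K\,\mathbf E[X_t\mid\mathcal F_t]$ and $K\,\mathbf E[Y_t\mid\mathcal F_t]$ respectively. Then (4) gives
$$J_i(\Phi_t)\ \ge\ J_i(A^+)-2K\,\mathbf E[X_t+Y_t\mid\mathcal F_t].$$
Let $\Phi=\frac1T\sum_t\Phi_t$. By concavity and (7),
$$\mathbf E\,J_i(\Phi)\ \ge\ \mathbf E\,J_i(A^+)-12K^2\sqrt\kappa . \tag{9}$$

*(d) Back to $T$ functions.* By (8), the functions $Ka_{i,t}w_{i,t}-\Phi_t$ are martingale differences. Each has expected squared norm at most $K^2$, and their average is $A_i-\Phi$. Hence
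$$\mathbf E\|A_i-\Phi\|^2\le K^2/T=K^2\kappa^2 .$$
Using (4) once more, with $\|\Psi-\Phi\|\le2$ and $\sqrt\kappa\le1/16$, we obtain
$$\mathbf E[J_i(\Phi)-J_i(A_i)]\le4K\kappa+K^2\kappa^2\le4K^2\sqrt\kappa .$$
Together with (9), this proves (5). □

**SweepBoost Is a Robust Boosting Algorithm.** For a real function $F$, let
$$\mathrm{hinge}(F)=\tfrac12\,\mathbf E\,(1-yF(x))_+ .$$
When $F$ takes values $\pm1$, this is exactly $\mathrm{err}(F)$.

**Theorem 2.** *Let $D$ be as in Section 2, with arbitrary labels. For every real $F$ of $l$-weight at most $R$, the output of $\mathrm{SweepBoost}(l,R,\epsilon)$ satisfies*
$$\mathbf E\,\mathrm{err}(H)\le\mathrm{hinge}(F)+3\epsilon .$$
*The algorithm uses nonadaptive membership queries and runs in time $(nqKR/\epsilon)^{O(2^l)}$.*

*Proof.* The last sentence follows from Lemma 1. For the error, fix a round $t$ and condition on the earlier rounds. Let $\gamma=\sup_{g\in\mathcal P_l}|\langle u_t,g\rangle|$. The mean of $h_t$ over $\theta$ is $\mathrm{Re}\,h$, so Theorem 1 gives $2\mathbf E\langle u_t,h_t\rangle\ge\gamma^2-\epsilon^2/R^2$. Therefore
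$$\langle u_t,F\rangle\le R\gamma\le\frac{L\gamma^2+\epsilon}2\le L\,\mathbf E\langle u_t,h_t\rangle+\epsilon . \tag{10}$$

Let $\psi(s)=\int_s^\infty\varphi$ and $\mathcal L(S)=\mathbf E\,\psi(yS(x))$. The function $\psi$ is convex, its derivative is $(1/\epsilon)$-Lipschitz, and
$$(1-s)_+-\epsilon/2\le\psi(s)\le(1-s)_+ .$$
The increment $S_t-S_{t-1}=(Lh_t-S_{t-1})/t$ is bounded by $2L/t$. Smoothness and convexity give, respectively,
$$\mathcal L(S_t)\le\mathcal L(S_{t-1})-\frac1t\langle u_t,Lh_t-S_{t-1}\rangle+\frac{2L^2}{\epsilon t^2},$$
$$\mathcal L(S_{t-1})-\mathcal L(F)\le\langle u_t,F-S_{t-1}\rangle .$$
Put $\Delta_t=\mathbf E\,\mathcal L(S_t)-\mathcal L(F)$. Combining these inequalities with (10),
$$t\Delta_t\le(t-1)\Delta_{t-1}+\epsilon+\frac{2L^2}{\epsilon t}.$$
Since $\sum_{t\le N}1/t\le2\sqrt N$, we get $\Delta_N\le\epsilon+4L^2/(\epsilon\sqrt N)=2\epsilon$.

For $\theta$ uniform in $[-1,1]$, the classifier $\mathrm{sign}(S_N-\theta)$ errs on $(x,y)$ with probability at most $(1-yS_N(x))_+/2$. It is a symmetric function of the voters. So the best labeling of the buckets has error at most $\mathcal L(S_N)/2+\epsilon/4$, whose expectation is at most $\mathrm{hinge}(F)+5\epsilon/4$.

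Finally, let $p_j$ be the probability of bucket $j$. Let $\beta_j=\mathbf E[y\,\mathbf 1\{x\text{ is in bucket }j\}]$, and let $\hat\beta_j$ be its empirical estimate. A wrong label costs $|\beta_j|$, and occurs only if $|\hat\beta_j-\beta_j|\ge|\beta_j|$. The expected excess error of $H$ is thus at most
$$\sum_j\mathbf E|\hat\beta_j-\beta_j|\le\epsilon\sum_j\sqrt{p_j/(N+1)}\le\epsilon .\qquad\square$$

High confidence follows by repetition. By Markov's inequality, one run has error at most $\mathrm{hinge}(F)+4\epsilon$ with probability at least $\epsilon$. Make $\lceil\epsilon^{-1}\ln(2/\eta)\rceil$ runs, estimate their errors within $\epsilon/2$ on fresh examples, and keep the best. With probability $1-\eta$, its error is at most $\mathrm{hinge}(F)+5\epsilon$.

**SweepBoost Competes with Every Choice of Rules.** It remains to bound the weight of our classifiers, for which standard Fourier expansions suffice. We use one classical result [MTT61]: every linear separator on $\{0,1\}^M$ has an integer representation whose coefficients and threshold are at most $2^{O(M\log(M+1))}$ in absolute value.

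**Lemma 2.** *Let $\pi_1,\dots,\pi_M$ be rules of length $l$. A $\pm1$-valued symmetric function of these rules has $l$-weight at most $\sqrt{M+1}$. A linear separator over them, with arbitrary real coefficients, has $l$-weight $O(M\log(M+1))$.*

*Proof.* Let $p=\nu_0+\sum_j\nu_j\pi_j$ have integer coefficients. For every $\zeta$ of modulus $1$,
$$\zeta^{p}=\zeta^{\nu_0}\prod_j\zeta^{\nu_j\pi_j}\in\mathcal P_l .$$
So, for any function $f$ on $\mathbb Z_Q$, the $l$-weight of $f(p\bmod Q)$ is at most the sum $\sum_k|\hat f(k)|$ of the moduli of its Fourier coefficients.

For a symmetric function, take $p=\sum_j\pi_j$ and $Q=M+1$. Parseval's identity and Cauchy–Schwarz bound the sum by $\sqrt Q$.

For a separator, take an integer representation $\mathrm{sign}(p)$ and an even $Q>2\max|p|$ with $\log Q=O(M\log(M+1))$. Let $f$ be $+1$ on $\{0,\dots,Q/2-1\}$ and $-1$ elsewhere. Then $\hat f(0)=0$, and summing a geometric series gives $|\hat f(k)|\le1/\min(k,Q-k)$ for $0<k<Q$. The total is $O(\log Q)$. □

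Let $\mathcal C_{l,M}$ be the class of all symmetric functions and all linear separators over any $M$ rules of length $l$.

**Theorem 3.** *Let $D$ be a product distribution ($K=1$), or a distribution of dependence at most $K$ given as in Section 2. Each task below can be solved with nonadaptive membership queries, with probability $1-\eta$, in the stated time multiplied by $\mathrm{polylog}(2/\eta)$.*

1. *For arbitrary labels, find $H$ with $\mathrm{err}(H)\le\min_{F\in\mathcal C_{l,M}}\mathrm{err}(F)+\epsilon$, in time $(nqKM/\epsilon)^{O(2^l)}$.*
2. *Suppose the labels disagree with probability $\beta\ge0$ with some vote $f=\mathrm{sign}(\nu_0+\sum_j\nu_jF_j)$, where $F_j\in\mathcal C_{l,M}$ and the $\nu_j$ are integers with $\sum_{j\ge0}|\nu_j|\le W$. Find $H$ with $\mathrm{err}(H)\le(W+1)\beta+\epsilon$, in time $(nqKMW/\epsilon)^{O(2^l)}$.*

*Proof.* The first part follows from Lemma 2 and from Theorem 2, repeated and run with accuracy $\epsilon/5$. For the second, apply the same argument to $F=1+2(\nu_0+\sum_j\nu_jF_j)$. Its $l$-weight is $O(WM\log(M+1))$. It satisfies $fF\ge1$ and $|F|\le2W+1$, so $\mathrm{hinge}(F)\le(W+1)\beta$. □

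A degree-$l$ PTF on $\{0,1\}^n$ is a separator over at most $(n+1)^l$ rules. Under any product distribution, these functions are therefore agnostically learnable with queries in time $(n/\epsilon)^{O(l2^l)}$. The second part, with $\beta=0$, covers their intersections and polynomial-size depth-three majority circuits of constant bottom fan-in.

## 4 Extensions and Limits

**Numerical Precision.** Sweep never branches on a value computed from oracle answers. Once its random points and the answers are fixed, running it and evaluating its output form a straight-line computation. Each operation, including clip, is $\mathrm{poly}(K)$-Lipschitz on the values that occur. Rounding errors thus grow by at most a factor $\mathrm{poly}(K)$ per operation, and polynomially many bits make them negligible in Theorem 1. The voters of SweepBoost are obtained by thresholding these finite-precision outputs, so our bounds also hold for bit operations.

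**Hidden Markov Models.** Such models need not have small dependence, but they are always close to one that does.

**Corollary 1.** *Theorem 3 holds, with $K$ replaced by $k$, when $D$ is a given hidden Markov model with $k$ states. Transitions and emissions may vary with the position.*

*Proof.* Let $R$ be the weight bound in use, and let $\tau=\epsilon/R$. Define $D'$ by redrawing the hidden state uniformly, with probability $\tau/n$, at each position. Then $D'$ is within total variation $\tau$ of $D$. This changes errors, and hinge losses of functions of weight at most $R$, by at most $\epsilon$.

Under $D'$, each state $s$ at position $i$ has probability at least $\tau/(nk)$. Given $s$, the prefix and suffix are independent. Hence
$$D'(x,z)=\sum_sD'(x,s)\,D'(z\mid s)\le\frac{nk}\tau\,D'(x)\,D'(z).$$
The forward algorithm computes the marginals. Run the learner under $D'$, labeling its examples by queries, and rescale $\epsilon$. □

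This includes given Markov chains and given mixtures of $k$ product distributions. It also includes *unknown* permutation-invariant distributions on $\{0,1\}^n$. For these, the hidden state is the current bit together with the number of ones still to come. The only parameter is the law of the total number of ones, which polynomially many examples estimate within total variation $\tau$.

**Real Attributes.** A discretization handles continuous product distributions.

**Corollary 2.** *Suppose the attributes are independent, with known continuous distribution functions that can be efficiently evaluated and inverted, as for the standard Gaussian. Then degree-$l$ PTFs on $\mathbb R^n$ are agnostically learnable with membership queries, to error $\mathrm{opt}+\epsilon$, in time $(n/\epsilon)^{O(l2^l)}$.*

*Proof.* Cut each axis into $q=nl/\epsilon$ intervals of equal probability. To query a cell, query a random point in it. This gives a learning problem under the uniform distribution on $\{1,\dots,q\}^n$.

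Fix a PTF $F$. Draw one representative in each interval from its conditional law, and let $\tilde x$ be $x$ with every coordinate replaced by its representative. On any axis-parallel line, $F$ is constant on all but at most $l$ of the intervals. Replacing one coordinate at a time gives $\Pr[F(x)\ne F(\tilde x)]\le nl/q=\epsilon$, so some choice of representatives achieves this bound.

As a function of the cell, $F(\tilde x)$ is a separator over at most $(nq+1)^l$ rules of length $l$. Apply Theorem 3 and rescale $\epsilon$. □

**Noise Handling.** Suppose the target lies in $\mathcal C_{l,M}$, and an adversary changes its labels, before learning starts, on any set of probability $\beta$. The first part of Theorem 3 returns a hypothesis within $2\beta+\epsilon$ of the clean target. The tolerated noise is thus linear in the desired error, as in [NL02], and now the rules are unknown. This statement concerns label noise, not an adversary who replaces instances or reacts to the queries. For votes of such classifiers, our bound loses the factor $W+1$ and is not fully agnostic.

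**Longer Rules.** Suppose $q$, $K$, $M$ and $1/\epsilon$ are polynomial in $n$. The time in the first part of Theorem 3 is then quasi-polynomial for $l=O(\log\log n)$. For any fixed $\alpha>0$, it is $2^{O(n^{1-\alpha}\log n)}$ when $l\le(1-\alpha)\log_2n$.

An exponent polynomial in $l$ is unlikely, for a reason also noted in [Kar24]. Every $\mathrm{ACC}^0$ function is a symmetric function of quasi-polynomially many rules of polylogarithmic length [BT94]. Such an exponent would therefore give a quasi-polynomial-time query learner for $\mathrm{ACC}^0$, and break the candidate pseudorandom functions of [BIP+18].
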